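# How Much Separation Does Iterated Projection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole's *iterated projection* algorithm recovers a planted partition of $n$ vertices into $k$ clusters of size $\Omega(\sqrt n)$ when any two cluster sizes are nearly equal or differ by $\Omega(\sqrt n)$. We determine how far this separation can be reduced, for constant edge probabilities $0<q<p\le1$, for $k\to\infty$, and for clusters of size at least $c\sqrt n$ with $c$ a large constant. If one cluster exceeds $k-1$ equal ones by $\Delta$ vertices and forms its own supercluster, the algorithm passes from failure to success at $\Delta=\sqrt{2q(1-q)k}/(p-q)$, up to a factor that tends to $1$ as $c$ grows. A separation of order $\sqrt k$ always suffices. Thus $\sqrt n$ can be replaced by $n^{1/4}$, and by nothing of smaller order.

The threshold comes from an exact formula. Add Wigner noise with bounded entries of fixed variance $\sigma^2$ to any real symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We show that the old and new top eigenvectors have squared inner product $\big(1-\sigma^2\sum_{j\ge2}(\lambda_1-\lambda_j)^{-2}\big)_++o(1)$ with high probability, assuming only that $\lambda_1-\lambda_2\to\infty$. Finally, if only the means and bounds of the independent entries are prescribed, the algorithm does need separation of order $\sqrt n$ in the worst case.

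## 1 Introduction

A *planted partition* is a hidden division of the vertices of a random graph into $k$ clusters. Edges appear with probability $p$ inside a cluster and $q<p$ elsewhere, and the task is to find the clusters. Cole, Friedland and Reyzin [8] do this for equal clusters of size $\Omega(\sqrt n)$ by rounding a spectral projector, deleting the cluster found, and repeating. Cole [7] extends the method to clusters grouped into *superclusters* of nearly equal size, provided that sizes in different superclusters are $\Omega(\sqrt n)$ apart.

That separation is the norm of the noise. We show that the right quantity is the norm of the noise inside the span of the clusters, which has order $\sqrt k\le n^{1/4}$. At this scale the top eigenvector undergoes a phase transition. The familiar transition [2, 4] occurs when an eigenvalue leaves the bulk of the spectrum. This second one occurs when it leaves the crowd of other outliers. We describe both by a single formula and use it to locate the point where the algorithm fails. Our lower bounds concern iterated projection and its projector. Other algorithms recover large clusters with no separation at all [15, 22].

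The eigenvector formula is known in special regimes. Capitaine [6] proves it for finitely many spikes at distance of order $\sqrt n$ (in our scaling) from a convergent spectrum; see also [1]. Lee and Schnelli [13] obtain it for diagonal matrices whose spectral density has a sufficiently thin edge. Huang [11] and Shmalo [17] treat perturbations of growing rank but, as far as we know, do not resolve one spike at distance $\sqrt k$ from $k$ others. Our version needs no limiting spectrum and no condition on the rank or the eigenvectors, and the gap may diverge arbitrarily slowly.

There are also many upper bounds for eigenvectors under random noise [14, 16, 19, 20, 21]. When $k$ and the cluster sizes have order $\sqrt n$, the bound of O'Rourke, Vu and Wang [16] still needs a gap of order $\sqrt n$, and Wang's Gaussian bound [20] needs one of order $k^{3/2}$. Closest in form is the work of Zhong [21], who bounds the squared sine of the angle by $O(\log n)\sum_{j\ge2}(\lambda_1-\lambda_j)^{-2}$. That bound assumes noise that is independent in the eigenbasis, and a smallness condition that excludes the transition.

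### 1.1 Outline

Section 2 recalls the algorithm and Section 3 states the results. Sections 4–6 prove the eigenvector formula. Section 7 controls the eigenvectors inside the span of the clusters. Section 8 proves that separation of order $\sqrt k$ suffices, and Section 9 proves the sharp threshold. Section 10 treats unequal variances. One computation is deferred to Appendix A.

## 2 The model and the algorithm

Fix constants $0<q<p\le1$ and $0<\epsilon\le(p-q)/200$. Let $C_1,\dots,C_k$ partition $[n]$, with sizes $s_1\ge\dots\ge s_k$. Let $\hat A$ be the adjacency matrix of a graph whose edges are independent, with probability $p$ within clusters and $q$ between them. Put
$$\hat B:=\hat A+pI-q\mathbf 1\mathbf 1^\top .$$

The clusters are divided into consecutive groups of $k_1,\dots,k_K$ clusters, called *superclusters*. Sizes within a supercluster differ by a factor of at most $1+\epsilon$. The *separation* is the least difference between sizes in different superclusters.

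**Iterated projection** ([7, Algorithm 2]). For $r=k_1,k_1-1,\dots,1$, then $r=k_2,\dots,1$, and so on, do the following on the $n'$ remaining vertices.

1. Let $\hat P$ project onto the top $r$ eigenvectors of the current $\hat B$, and let $\hat s:=(\lambda_1(\hat B)+7\sqrt{n'})/(p-q)$.
2. For each vertex $v$, let $W_v:=\{u:\hat P_{uv}\ge1/(2\hat s)\}$.
3. Among the $W_v$ of size at most $(1+\epsilon)\hat s$, choose $W$ to maximize $\|\hat P\mathbf 1_W\|$.
4. Output the set of vertices with at least $(p-10\epsilon)\hat s$ neighbors in $W$, and delete it.

The algorithm *succeeds* if its $k$ outputs are the $k$ clusters.

### 2.1 Notation and definitions

- $\lambda_j(A)$ is the $j$th largest eigenvalue of $A$, and $P_r(A)$ projects onto its top $r$ eigenvectors. Ties may be broken arbitrarily, and eigenvectors have unit length.
- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{L^\nu}$ is the $L^\nu$ norm of a random variable.
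- $f\lesssim g$ means $f=O(g)$, and "a.s." means with probability $1-o(1)$ as $n\to\infty$.
- $x_i:=\mathbf 1_{C_i}/\sqrt{s_i}$. The coordinate projection onto $C_i$ is $\Pi_i$, and $\Pi_i':=\Pi_i-x_ix_i^\top$.

**Definition 1.** A real symmetric matrix $B$ is *block-constant* if $B_{uv}$ depends only on the clusters of $u$ and $v$. A random real symmetric matrix $E$ is *block noise* if:

- its entries on and above the diagonal are independent, centered, and lie in $[-1,1]$;
- its off-diagonal entries have variance $\sigma^2>0$ between clusters and $\tau^2$ within clusters.

In the planted partition model, $\hat B=B+E$ with
$$B=\sum_{i=1}^k\theta_ix_ix_i^\top,\qquad\theta_i:=(p-q)s_i,\qquad\sigma^2=q(1-q),\qquad\tau^2=p(1-p).$$
If all clusters are singletons, then every symmetric matrix is block-constant, and block noise is Wigner noise.

**Definition 2.** If $\lambda_1(B)>\lambda_2(B)$, let
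$$\Gamma(B):=\sigma^2\sum_{j=2}^n\big(\lambda_1(B)-\lambda_j(B)\big)^{-2}.$$

For a planted partition this is
$$\Gamma=\frac{q(1-q)}{(p-q)^2}\left(\frac{n-k}{s_1^2}+\sum_{j=2}^k\frac1{(s_1-s_j)^2}\right).\tag{1}$$

## 3 Main results

When the largest cluster is alone in its supercluster, $\Gamma$ decides whether the algorithm finds it.

**Theorem 1.** *For each $\eta\in(0,1/2]$ there is $c=c(p,q,\epsilon,\eta)$ with the following property. Suppose that $s_k\ge c\sqrt n$, $k\ge2$, $k_1=1$, and $(s_1-s_2)/\sqrt{\log k}\to\infty$.*

*(a) If $\Gamma\le\frac12-\eta$, the first iteration a.s. outputs $C_1$.*

*(b) If $\Gamma\ge\frac12+\eta$, then a.s. every $W_v$ in the first iteration is empty, so the algorithm fails.*

**Theorem 2.** *For each $\eta\in(0,1/2]$ there is $c=c(p,q,\epsilon,\eta)$ with the following property. Let the cluster sizes be $s+\Delta,s,\dots,s$, where $s\ge c\sqrt n$, $\Delta\ge1$, $k\to\infty$, and $(k_1,k_2)=(1,k-1)$. Put*
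$$\Delta^*:=\frac{\sqrt{2q(1-q)k}}{p-q}.$$
*Iterated projection a.s. fails if $\Delta\le(1-\eta)\Delta^*$, and a.s. succeeds if $\Delta\ge(1+\eta)\Delta^*$.*

For $s=\Theta(\sqrt n)$ we have $\Delta^*=\Theta(n^{1/4})$. The next theorem shows that no partition is worse by more than a constant factor. We do not determine the best constant for general supercluster sizes.

**Theorem 3.** *There is $c_1=c_1(p,q,\epsilon)$ with the following property. Suppose that $s_k\ge14\sqrt n/((p-q)\epsilon)$ and $\max\{k,2\}\le\nu\le\sqrt n$. If the separation is at least $c_1\sqrt\nu$, then iterated projection succeeds with probability at least $1-e^{-\nu}-2^{-\Omega(\sqrt n)}$.*

Taking $\nu=\sqrt n$ gives the main theorem of [7], with failure probability still $2^{-\Omega(\sqrt n)}$, at separation $c_1n^{1/4}$.

Theorems 1 and 2 rest on the following formula, whose constants do not depend on the dimension.

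**Theorem 4.** *For all $\sigma,\gamma,\eta\in(0,1]$ there are $\delta_0,a>0$ with the following property. Let $E$ be block noise with parameter $\sigma$. Let $B$ be block-constant and positive semidefinite, with top eigenvector $x$, and suppose that*
$$\lambda_1(B)\ge\gamma s_1,\qquad\delta:=\lambda_1(B)-\lambda_2(B)\ge\delta_0.$$
*Then, with probability at least $1-e^{-a\delta^2}$, every top eigenvector $\hat x$ of $B+E$ satisfies*
$$\big|\langle\hat x,x\rangle^2-(1-\Gamma(B))_+\big|\le\eta .$$

For Wigner noise we may add a multiple of $I$ to $B$, so $\delta\ge\delta_0$ is the only condition on $B$. The theorem also covers every planted partition with $s_1-s_2\to\infty$, however small the other clusters are. The two terms in (1) are responsible for the two transitions described in the introduction.

## 4 The resolvent

In Sections 4–6, $B$ is block-constant and $E$ is block noise. Note that $B\Pi_i'=\Pi_i'B=0$. Put $b:=\tau^2-\sigma^2$. For $\operatorname{Im}z>0$ and a fixed complex matrix $A$, define
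$$G:=(z-B-E)^{-1},\qquad X:=1+\|G\|_F,\qquad T_i:=\operatorname{Tr}(\Pi_iG),$$
$$\zeta:=z-\sigma^2\,\mathbb E\operatorname{Tr}G,\qquad R(A):=\big\|X\|GA\|_F\big\|_{L^2}.$$
Since $\operatorname{Im}\operatorname{Tr}G=-\|G\|_F^2\operatorname{Im}z$, we have
$$\operatorname{Im}\zeta=\big(1+\sigma^2\,\mathbb E\|G\|_F^2\big)\operatorname{Im}z.\tag{2}$$

We use the resolvent method of [10, 12], but measure every error by a Frobenius norm. This is what removes the dimension.

**Lemma 1.** *There is an absolute constant $L\ge8$ such that the following hold for $\operatorname{Im}z\ge L$, with absolute implied constants.*

*(a) For $\nu\ge2$,* $\ \|\operatorname{Tr}(GA)-\mathbb E\operatorname{Tr}(GA)\|_{L^\nu}\lesssim\sqrt\nu\,\big\|X\|GAG\|_F\big\|_{L^\nu}$.

*(b)* $\|X^2\|_{L^2}\lesssim1+\mathbb E\|G\|_F^2$.

*(c)* $\mathbb E\operatorname{Tr}\big((\zeta-B)GA\big)=\operatorname{Tr}A+b\sum_i\mathbb E\big[T_i\operatorname{Tr}(\Pi_iGA)\big]+O\big(\|X^2\|_{L^2}R(A)\big)$.

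The proof is in Appendix A. We now turn (c) into a scalar equation.

**Definition 3.** A real number $\omega$ is *$(d,\gamma)$-regular* for $B$ if
$$\operatorname{dist}(\omega,\operatorname{spec}B)\ge d,\qquad\omega\ge\max\{d,\gamma s_1\},\qquad\sigma^2\operatorname{Tr}(\omega-B)^{-2}\le1-\gamma .$$

Fix such an $\omega$. Until the end of Section 5, implied constants depend only on $\sigma$ and $\gamma$, and $d$ is large in terms of these. On the strip $\mathcal S:=\{w:|\operatorname{Re}w-\omega|\le1\}$, define
$$M:=(w-B)^{-1},\qquad D:=\sum_i\frac{s_i-1}{w}\,\Pi_i,\qquad F_B(w):=w+\sigma^2\operatorname{Tr}M+\sigma^2b\operatorname{Tr}(DM^2).$$
On $\mathcal S$ we have $|w-\lambda_j(B)|\ge(1-1/d)|\omega-\lambda_j(B)|$ for all $j$. Together with regularity, this gives
$$\|M\|\le\frac2d,\qquad\sigma^2\|M\|_F^2\le1-\frac{3\gamma}4,\qquad|w|\ge\frac{\max\{d,\gamma s_1\}}2,\qquad\|D\|\lesssim1.\tag{3}$$
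So the last term of $F_B$ is $O(1)$. Each differentiation introduces a factor $M$ or $1/w$, both of size $O(1/d)$. Hence
$$|F_B'-1|\le1-\gamma/2\quad\text{and}\quad|F_B''|\lesssim1/d\qquad\text{on }\mathcal S.\tag{4}$$
Note also that $F_B$ is real on the real axis.

**Lemma 2.** *If $\operatorname{Im}z\ge L$, $\zeta\in\mathcal S$, and $\sigma^2\,\mathbb E\|G\|_F^2\le4/\gamma$, then $z=F_B(\zeta)+O(d^{-1/2})$.*

*Proof.* Evaluate $M$ and $D$ at $w=\zeta$. Put $t_i:=(s_i-1)/\zeta$ and $T_i':=\operatorname{Tr}(G\Pi_i')$. By Lemma 1(b), $\mathbb EX^4\lesssim1$. The $\Pi_i'$ are mutually orthogonal projections, so $\sum_iR(\Pi_i')^2\le\mathbb EX^4\lesssim1$. We first show that
$$\sum_i\mathbb E|T_i-t_i|^2\lesssim1.\tag{5}$$

We have $\sum_i|T_i-T_i'|^2=\sum_i|x_i^\top Gx_i|^2\le X^2$. By Lemma 1(a), $\sum_i\operatorname{Var}T_i'\lesssim\sum_iR(\Pi_i')^2\lesssim1$. Lemma 1(c) with $A=\Pi_i'$ gives
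$$|\zeta\,\mathbb ET_i'-(s_i-1)|\lesssim\mathbb E|T_iT_i'|+R(\Pi_i')\le s_i\,\mathbb E\|G\Pi_i\|_F^2+R(\Pi_i').$$
Divide by $|\zeta|\gtrsim s_1$, square, and sum over $i$. Since $\sum_i\mathbb E\|G\Pi_i\|_F^2\lesssim1$, we get $\sum_i|\mathbb ET_i'-t_i|^2\lesssim1$. This proves (5).

Next, $M\Pi_i'=\Pi_i'/\zeta$. So for any matrix $Q$,
$$\operatorname{Tr}(\Pi_iQM)=x_i^\top QMx_i+\operatorname{Tr}(Q\Pi_i')/\zeta,$$
and by (3),
$$\sum_i|\operatorname{Tr}(\Pi_iQM)|^2\le2\Big(\|M\|^2+\frac{s_1}{|\zeta|^2}\Big)\|Q\|_F^2\lesssim\frac{\|Q\|_F^2}d.\tag{6}$$

Let $N$ be a fixed matrix with $\|N\|\lesssim1$, and apply Lemma 1(c) with $A=NM$. Here $R(A)\lesssim1/d$. By (5), (6) with $Q=GN$, and Cauchy–Schwarz, replacing each $T_i$ by $t_i$ costs $O(d^{-1/2})$. Thus
$$\mathbb E\operatorname{Tr}(GN)=\operatorname{Tr}(NM)+b\,\mathbb E\operatorname{Tr}(DGNM)+O(d^{-1/2}).$$
For $N=MD$, the middle term is at most $\|D\|^2\|M\|\,\|M\|_F\,\mathbb E\|G\|_F\lesssim1/d$ in absolute value. Hence $\mathbb E\operatorname{Tr}(DGM)=\operatorname{Tr}(DM^2)+O(d^{-1/2})$. Taking $N=I$ now gives
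$$\mathbb E\operatorname{Tr}G=\operatorname{Tr}M+b\operatorname{Tr}(DM^2)+O(d^{-1/2}).$$
Multiply by $\sigma^2$ and add $\zeta$. ∎

## 5 The largest eigenvalue

Let $\Lambda(B):=\mathbb E\lambda_1(B+E)$. The largest eigenvalue is a convex, $\sqrt2$-Lipschitz function of the independent entries of $E$. Talagrand's inequality [18] therefore gives
$$\Pr\big[|\lambda_1(B+E)-\Lambda(B)|\ge t\big]\le c_2e^{-t^2/c_2}\tag{7}$$
for an absolute constant $c_2$. We locate $\Lambda(B)$ by finding values that it cannot take.

**Lemma 3.** *If $\omega$ is $(d,\gamma)$-regular for $B$ and $d\ge d_0(\sigma,\gamma)$, then $\Lambda(B)\ne F_B(\omega)$.*

*Proof.* Write $F=F_B$. Since $\mathcal S$ is convex, (4) gives
$$|F(w)-F(w')-(w-w')|\le(1-\gamma/2)|w-w'|\qquad(w,w'\in\mathcal S).\tag{8}$$
For $y\ge2L/\gamma$ let $z_y:=F(\omega+\mathrm iy)$. By (8), $\operatorname{Im}z_y\ge\gamma y/2\ge L$. Let $\zeta_y$ be the value of $\zeta$ at $z_y$, and let $f(y):=|\zeta_y-\omega-\mathrm iy|$.

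Suppose that $f(y)\le1$. Then $\zeta_y\in\mathcal S$, and (2) gives $\sigma^2\mathbb E\|G\|_F^2\le2(y+1)/(\gamma y)\le4/\gamma$. By Lemma 2, $|F(\zeta_y)-F(\omega+\mathrm iy)|\lesssim d^{-1/2}$. By (8), $f(y)\lesssim d^{-1/2}$, and in particular $f(y)\le1/2$. Now $f$ is continuous and tends to $0$ as $y\to\infty$ with $n$ fixed. It follows that $f(y)\lesssim d^{-1/2}$ for all $y\ge2L/\gamma$.

Let $\alpha:=F'(\omega)\in[\gamma/2,2]$. For $y=O(1)$, (4) gives $z_y=F(\omega)+\mathrm i\alpha y+O(1/d)$, and then (2) gives
$$1+\sigma^2\,\mathbb E\sum_j|z_y-\lambda_j(B+E)|^{-2}=\frac1\alpha+O(d^{-1/2}).\tag{9}$$
Replacing $z_y$ by $F(\omega)+\mathrm i\alpha y$ multiplies each summand by $1+O(1/d)$, so (9) remains valid after this replacement.

The main term of (9) does not depend on $y$. Fix a constant $t\ge4L/\gamma$ for which the right side of (7) is at most $1/2$. Apply (9) with $\alpha y=t$ and with $\alpha y=2t$, and subtract. With $r_j:=\lambda_j(B+E)-F(\omega)$, this gives
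$$\mathbb E\sum_j\left(\frac1{r_j^2+t^2}-\frac1{r_j^2+4t^2}\right)\lesssim d^{-1/2}.$$
Every summand is nonnegative, and the first is at least $3/(10t^2)$ when $|r_1|\le t$. So $\Pr[|r_1|\le t]<1/2$ for large $d$. By (7), $F(\omega)\ne\Lambda(B)$. ∎

Write $\lambda_j:=\lambda_j(B)$, let $x$ be the top eigenvector of $B$, and put
$$B_h:=B+hxx^\top,\qquad\varphi(w):=w+\sigma^2\sum_{j\ge2}\frac1{w-\lambda_j}.$$
If $\lambda_1>0$, then $x$ lies in the range of $B$, so $B_h$ is block-constant. The next lemma says that second-order perturbation theory is accurate to $O(1)$ whenever $\Gamma$ is bounded below $1$.

**Lemma 4.** *Let $B$ be positive semidefinite, with $\lambda_1\ge2\gamma s_1$ and $\Gamma(B)\le1-2\gamma$. If $\delta=\lambda_1-\lambda_2$ is large enough in terms of $\sigma$ and $\gamma$, then $\Lambda(B)=\varphi(\lambda_1)+O(1)$.*

*Proof.* Fix a constant $d\ge d_0$ with $\sigma^2/d^2\le\gamma/2$. For $h\ge0$ put $\omega_h^\pm:=\lambda_1+h\pm d$. If $\delta$ is a large enough multiple of $d$, then
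$$\sigma^2\operatorname{Tr}(\omega_h^\pm-B_h)^{-2}\le\frac{\sigma^2}{d^2}+\frac{\Gamma(B)}{(1-d/\delta)^2}\le1-\gamma .$$
Also $\lambda_1\ge\delta\ge2d$, so $\omega_h^\pm\ge\lambda_1/2\ge\max\{d,\gamma s_1\}$. Both points are therefore $(d,\gamma)$-regular for $B_h$.

Let $h\to\infty$ with $n$ fixed. Then
$$\Lambda(B_h)-\lambda_1-h\to\mathbb E\,x^\top Ex=0,\qquad F_{B_h}(\omega_h^\pm)-\lambda_1-h\to\pm(d+\sigma^2/d).$$
Hence
$$F_{B_h}(\omega_h^-)<\Lambda(B_h)<F_{B_h}(\omega_h^+)$$
for large $h$. All three quantities are continuous in $h$, and Lemma 3 forbids equality. So the inequalities also hold at $h=0$. Finally, $0\le\varphi'\le1$ on $[\lambda_1-d,\lambda_1+d]$, and thus
$$F_B(\lambda_1\pm d)=\varphi(\lambda_1\pm d)+O(1)=\varphi(\lambda_1)+O(1).\qquad∎$$

## 6 The top eigenvector

We pass from the eigenvalue to the eigenvector by convexity, a standard device that is also used in [3]. Let $H$ be symmetric and let $x$ be any unit vector. Put $H_h:=H+hxx^\top$, and let $\hat x_h$ be any top eigenvector of $H_h$. Using $\hat x_0$ and $\hat x_h$ as test vectors gives, for $h>0$,
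$$\frac{\lambda_1(H)-\lambda_1(H_{-h})}h\le\langle\hat x_0,x\rangle^2\le\frac{\lambda_1(H_h)-\lambda_1(H)}h\le\langle\hat x_h,x\rangle^2.\tag{10}$$

*Proof of Theorem 4.* Suppose first that $\Gamma(B)\le1-\eta/2$, and put $h:=\eta\delta/12$. For $|t|\le h$, the matrix $B_t$ is positive semidefinite, its gap is at least $\delta/2$, and its top eigenvalue is at least $\gamma s_1/2$. Moreover,
$$|\Gamma(B_t)-\Gamma(B)|\le\eta/4,\qquad\varphi'(\lambda_1+t)=1-\Gamma(B_t).$$
So Lemma 4 applies to $B_t$, with $\min\{\gamma/4,\eta/8\}$ in place of $\gamma$. By (7), for suitable $\delta_0$ and $a$, with probability at least $1-e^{-a\delta^2}$ we have
$$|\lambda_1(B_t+E)-\varphi(\lambda_1+t)|\le\eta h/8\qquad\text{for }t\in\{-h,0,h\}.$$
Both difference quotients in (10), with $H=B+E$, are then within $\eta/2$ of $1-\Gamma(B)$. Hence so is $\langle\hat x,x\rangle^2$.

If $\Gamma(B)>1-\eta/2$, choose $h>0$ with $\Gamma(B_h)=1-\eta/2$. The first case applies to $B_h$, whose gap exceeds $\delta$. By (10), $\langle\hat x,x\rangle^2\le\langle\hat x_h,x\rangle^2\le\eta$. Since $(1-\Gamma(B))_+$ also lies in $[0,\eta]$, the theorem follows. ∎

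## 7 Deviation inside the span of the clusters

We return to the planted partition model. Implied constants now depend on $p$, $q$ and $\epsilon$. For $J\subseteq[k]$, let $B_J$ and $E_J$ be the restrictions of $B$ and $E$ to the $n_J$ vertices of $\bigcup_{i\in J}C_i$. By [7, Lemma 2], for large $n_J$,
$$\Pr\big[\|E_J\|>7\sqrt{n_J}\big]\le e^{-n_J}.\tag{11}$$

The noise can move the outlying eigenvalues by order $\sqrt n$, but it moves nearby ones by almost the same amount. The following quantity measures only the discrepancy. For an $m\times m$ matrix $N$, let $N^\circ:=N-(\operatorname{Tr}N/m)I$. For a real $n_J\times m$ matrix $U$ with orthonormal columns and $\rho>\|E_J\|$, put
$$\xi:=\frac{\rho^2}{2\pi}\int_0^{2\pi}\Big\|\big(U^\top(\rho e^{\mathrm it}-E_J)^{-1}U\big)^\circ\Big\|\,dt .$$

**Lemma 5.** *Fix $J$, $U$ and $\rho$ such that $14\sqrt n\le\rho\le n$ and $\rho\ge\max_{i\in J}\theta_i/8$. Let $\max\{m,2\}\le\nu\le\sqrt n$. With probability at least $1-e^{-2\nu}$, either $\|E\|>7\sqrt n$ or $\xi\lesssim\sqrt\nu$.*

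*Proof.* By conjugation it is enough to consider points $z_0$ with $|z_0|=\rho$ and $\operatorname{Im}z_0\ge0$. Apply Lemma 1 to the noise $E_J$, with the zero matrix in place of $B$, at $z=z_0+\mathrm iL$. When $\|E\|\le7\sqrt n$,
$$\|G\|\le2/\rho,\qquad X\le2,\qquad|T_i|\le2s_i/\rho\lesssim1,\qquad\|G-(z_0-E_J)^{-1}\|\lesssim\rho^{-2}.$$
The complementary event has probability at most $e^{-n}$, and $\|G\|\le1$ always. That event therefore contributes at most $n^{O(1)}e^{-\sqrt n}$ to the expectations and $L^\nu$ norms below, which is negligible.

Let $x$ be a real unit vector and take $A=xx^\top$. Lemma 1(a) gives
$$\|x^\top Gx-\mathbb E\,x^\top Gx\|_{L^\nu}\lesssim\sqrt\nu/\rho^2 .$$
Since $\sum_i|x^\top\Pi_iGx|\le\|Gx\|$, Lemma 1(c) gives $\zeta\,\mathbb E\,x^\top Gx=1+O(1/\rho)$. Also $|\zeta|\ge\rho-2n/\rho-o(1)\ge\rho/2$. Hence
$$\|x^\top Gx-1/\zeta\|_{L^\nu}\lesssim\sqrt\nu/\rho^2 .$$

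The unit sphere of $\mathbb R^m$ has a $\frac14$-net with at most $9^m\le9^\nu$ points. The norm of a real symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Applying this to the real and imaginary parts shows that $\|U^\top GU-I/\zeta\|$ has $L^\nu$ norm $O(\sqrt\nu/\rho^2)$.

Finally, $\|N^\circ\|\le2\|N-I/\zeta\|$ for every $N$. By Minkowski's inequality, $\xi\,\mathbf 1_{\{\|E\|\le7\sqrt n\}}$ has $L^\nu$ norm $O(\sqrt\nu)$. Markov's inequality finishes the proof. ∎

The next lemma is deterministic. In it we renumber the eigenvalues of $B_J$ and allow some of them to be zero.

**Lemma 6.** *Let $B_J=U\Theta U^\top$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m)$ and $\theta_1\ge\dots\ge\theta_m\ge0$. Suppose that $\theta_1\le2\theta_r$, $\rho=\theta_r/4>0$, and $\|E_J\|\le\rho/2$. Let the columns of $V$ be the top $r$ eigenvectors of $B_J+E_J$, in order. Put $Y:=U^\top V$ and $\Theta_+:=\operatorname{diag}(\theta_1,\dots,\theta_r)$. Then*
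$$\|Y\Theta_+-\Theta Y\|\le128\,\xi,\tag{12}$$
$$\|P_r(B_J+E_J)-P_r(B_J)\|\le\frac{4\|E_J\|}{3\theta_r}+\frac{128\,\xi}{\theta_r-\theta_{r+1}}.\tag{13}$$
*In (13) we assume $\theta_r>\theta_{r+1}$ if $r<m$, and the last term is absent if $r=m$.*

*Proof.* Let $Z=\operatorname{diag}(z_1,\dots,z_r)$ hold the top eigenvalues of $B_J+E_J$. By Weyl's inequality, $z_j\ge3\rho$.

Write $U^\top E_J^lU=a_lI+\Xi_l$ with $\Xi_l$ traceless. Cauchy's formula on the circle $|z|=\rho$ gives $\|\Xi_l\|\le\rho^{l-1}\xi$. Hence
$$\sum_{l\ge0}\|\Xi_l\|(3\rho)^{-l-1}\le\xi/\rho^2.\tag{14}$$
Let $g(z):=\sum_la_lz^{-l-1}$. For real $z\ge3\rho$, the positive definite matrix $U^\top(z-E_J)^{-1}U$ has normalized trace $g(z)>0$. By (14), it is within $\xi/\rho^2$ of $g(z)I$.

Put $Q:=(z_j-E_J)^{-1/2}U\Theta^{1/2}$. Then $z_j-B_J-E_J$ is congruent to $I-QQ^\top$. By the law of inertia, $\lambda_j(QQ^\top)=1$, and so $\lambda_j(Q^\top Q)=1$. Since $\theta_1\le8\rho$, Weyl's inequality gives $|g(z_j)\theta_j-1|\le8\xi/\rho$. That is,
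$$\|g(Z)\Theta_+-I\|\le8\xi/\rho .$$

The eigenvector equation $VZ-E_JV=U\Theta Y$ gives $V=\sum_lE_J^lU\Theta YZ^{-l-1}$. Therefore
$$Y\Theta_+-\Theta Y=\Theta Y\big(g(Z)\Theta_+-I\big)+\sum_l\Xi_l\Theta YZ^{-l-1}\Theta_+ .$$
Each of the two terms on the right has norm at most $64\xi$. This proves (12).

Let $Y_-$ consist of the last $m-r$ rows of $Y$. Those rows of (12) give $(\theta_r-\theta_{r+1})\|Y_-\|\le128\xi$. The eigenvector equation also gives $\|(I-UU^\top)V\|\le\|E_J\|/(3\rho)$. The two projectors in (13) have equal rank, so their distance is $\|(I-P_r(B_J))V\|$. This is at most $\|(I-UU^\top)V\|+\|Y_-\|$. ∎

## 8 Recovering all clusters

Assume that $s_k\ge14\sqrt n/((p-q)\epsilon)$. As in [7, 8], we fix the randomness before running the algorithm. Let $\mathcal E$ be the event that:

- $\|E_J\|\le7\sqrt{n_J}$ for every nonempty $J\subseteq[k]$;
- for every $i$, each vertex of $C_i$ has at least $(p-\epsilon)s_i$ neighbors in $C_i$, and each other vertex has at most $(q+\epsilon)s_i$.

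Since $k\le\sqrt n\le s_k$, (11) and Hoeffding's inequality give $\Pr[\mathcal E]\ge1-2^{-\Omega(\sqrt n)}$. On $\mathcal E$, if the remaining vertices are those of the clusters in $J$, then
$$\max_{i\in J}s_i\le\hat s\le\max_{i\in J}s_i+\frac{14\sqrt n}{p-q}.\tag{15}$$

The following rounding argument is Cole's [7, Section 8]. We include it to make clear that it uses no separation.

**Lemma 7.** *Assume $\mathcal E$. Suppose that the clusters in $J$ remain, that the $r$ largest of them lie in one supercluster, and that $\|\hat P-P_r(B_J)\|\le\epsilon$. Then the iteration outputs one of these $r$ clusters.*

*Proof.* Let $P:=P_r(B_J)$, let $i$ range over these $r$ clusters, and let $s$ be the least of their sizes. By (15), $s_i\le\hat s\le(1+2\epsilon)s$.

We have $\|\hat P-P\|_F^2\le2r\epsilon^2$. Each pair with $v\in C_i$ and $u\in W_v\triangle C_i$ contributes at least $1/(4\hat s^2)$ to this sum. Averaging over at least $rs$ columns, we find $i$ and $v\in C_i$ with
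$$|W_v\triangle C_i|\le8\epsilon^2\hat s^2/s\le\epsilon s .$$
This $W_v$ is eligible in Step 3, and $\|\hat P\mathbf 1_{W_v}\|\ge(1-3\epsilon)\sqrt s$. The chosen set $W$ therefore satisfies $|W|\le(1+4\epsilon)s$ and $\|P\mathbf 1_W\|\ge(1-5\epsilon)\sqrt s$.

Thus the numbers $a_i:=|W\cap C_i|/s$ satisfy $\sum a_i\le1+4\epsilon$ and $\sum a_i^2\ge1-10\epsilon$. The largest, say $a_i$, is at least $1-14\epsilon$, so the others sum to at most $18\epsilon$. As $\epsilon\le1/200$, it follows that
$$a_i^2\ge1-10\epsilon-324\epsilon^2\ge(1-6\epsilon)^2 .$$
Hence $|C_i\setminus W|\le7\epsilon s$ and $|W\setminus C_i|\le9\epsilon\hat s$. A vertex of $C_i$ has at least $(p-8\epsilon)s\ge(p-10\epsilon)\hat s$ neighbors in $W$. Any other vertex has at most $(q+10\epsilon)\hat s<(p-10\epsilon)\hat s$. ∎

*Proof of Theorem 3.* For each nonempty $J\subseteq[k]$, let $r$ be the number of clusters of $J$ in the first supercluster that meets $J$. Let $U$ have columns $x_i$ for $i\in J$, and let $\rho:=\lambda_r(B_J)/4$. The hypotheses of Lemma 5 hold, and on $\mathcal E$ so do those of Lemma 6.

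By a union bound, except with probability $2^ke^{-2\nu}+\Pr[\mathcal E^c]\le e^{-\nu}+2^{-\Omega(\sqrt n)}$, the event $\mathcal E$ holds and $\xi\lesssim\sqrt\nu$ for every $J$. The first term in (13) is then at most $2\epsilon/3$. The second is at most $\epsilon/3$ if $c_1$ is large. By Lemma 7 and induction, every iteration removes a cluster of the current supercluster. ∎

## 9 The threshold for the first iteration

Let $\hat x$ be a top eigenvector of $\hat B$, and put $y_i:=\langle\hat x,x_i\rangle$. When $k_1=1$, the first iteration thresholds the products $\hat x_u\hat x_v$. We first show that the $y_i$ determine these products up to a small error.

**Lemma 8.** *For each $\beta>0$ there is $c$ such that, if $s_k\ge c\sqrt n$, then a.s. $|\sqrt{s_1}\,\hat x_u-y_i|\le\beta$ for all $i$ and all $u\in C_i$.*

*Proof.* Let $\nu:=k+1+\log n$. For $u\in C_i$, let $w_u$ be the unit vector in the direction of $\Pi_i'\mathbf 1_{\{u\}}$. Apply Lemmas 5 and 6 with $J=[k]$, $r=1$, $U=(x_1,\dots,x_k,w_u)$ and $\theta_{k+1}=0$. After a union bound over $u$, the rows of (12) show that a.s., for all $i$ and $u$,
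$$(s_1-s_i)|y_i|\lesssim\sqrt\nu,\qquad s_1|\langle w_u,\hat x\rangle|\lesssim\sqrt\nu .$$
Now $|\hat x_u-y_i/\sqrt{s_i}|\le|\langle w_u,\hat x\rangle|$ and $\sqrt{s_1/s_i}-1\le(s_1-s_i)/s_i$. Hence
$$|\sqrt{s_1}\,\hat x_u-y_i|\lesssim\sqrt{\nu/s_k}\le1/c+o(1).\qquad∎$$

For the lower bound, we must also rule out that $\hat x$ concentrates on some cluster other than $C_1$.

**Lemma 9.** *Fix $\eta\in(0,1/2]$. Suppose that $k\ge2$, $d/\sqrt{\log k}\to\infty$, and*
$$\sigma^2\sum_{j=2}^n\big(\theta_1+d-\lambda_j(B)\big)^{-2}\ge\frac{1+\eta}2.\tag{16}$$
*Then a.s. $y_i^2\le\frac12-\frac\eta4$ for all $i$.*

*Proof.* The matrix $B^{(i)}:=B+(\theta_1+d-\theta_i)x_ix_i^\top$ has top eigenvector $x_i$ and gap at least $d$. Also
$$\Gamma(B^{(i)})=\sigma^2\sum_{j\ne i}\big(\theta_1+d-\lambda_j(B)\big)^{-2}.$$
This is at least the left side of (16), because the term $j=1$ is the largest. By (10), $y_i^2$ is at most the squared inner product of $x_i$ with a top eigenvector of $B^{(i)}+E$. By Theorem 4 with accuracy $\eta/4$, that quantity exceeds $\frac12-\frac\eta4$ with probability at most $e^{-ad^2}$. Finally, $ke^{-ad^2}\to0$. ∎

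*Proof of Theorem 1.* Put $\beta:=\eta^2/20$ and take $c$ large. By Lemma 8 and (15), a.s. $\mathcal E$ holds and, for all $u\in C_i$ and $v\in C_j$,
$$|s_1\hat P_{uv}-y_iy_j|\le3\beta,\qquad\frac12-\beta\le\frac{s_1}{2\hat s}\le\frac12 .$$
Consequently,
$$y_iy_j\ge\tfrac12+\tfrac{\eta^2}4\ \Longrightarrow\ u\in W_v,\qquad\qquad y_iy_j\le\tfrac12-\tfrac{\eta^2}4\ \Longrightarrow\ u\notin W_v.\tag{17}$$

(a) By Theorem 4, a.s. $y_1^2\ge(1+\eta)/2$. Since $\sum y_i^2\le1$, every other product satisfies
$$|y_iy_j|\le\sqrt{y_1^2(1-y_1^2)}\le\tfrac12-\tfrac{\eta^2}4 .$$
So $W_v=C_1$ for $v\in C_1$, and $W_v=\emptyset$ otherwise. Step 3 selects $C_1$, and on $\mathcal E$ Step 4 outputs $C_1$.

(b) Take $d:=\eta(\theta_1-\theta_2)/4$. The left side of (16) is at least $\Gamma/(1+\eta/4)^2\ge(1+\eta)/2$. By Lemma 9 and (17), a.s. every $W_v$ is empty. The first output is then empty as well. ∎

*Proof of Theorem 2.* Suppose that $\Delta\le(1-\eta)\Delta^*$, and take $d:=\eta(p-q)\Delta^*/2$, which has order $\sqrt k$. For large $k$, the left side of (16) is at least
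$$\frac{k-1}{2k(1-\eta/2)^2}\ge\frac{1+\eta}2 .$$
The derivation of (17) used no assumption on $s_1-s_2$. So Lemma 9 and (17) show that a.s. every $W_v$ is empty.

Suppose instead that $\Delta\ge(1+\eta)\Delta^*$. By (1), for large $c$,
$$\Gamma\le\frac1{2(1+\eta)^2}+O(c^{-2})\le\frac12-\frac\eta4 .$$
By Theorem 1(a), the first output is a.s. $C_1$. In every later iteration, $r$ is the number of remaining clusters, so the last term of (13) is absent. On $\mathcal E$, Lemma 7 and induction show that all these iterations succeed. ∎

## 10 Random symmetric matrices with unequal variances

The analysis in [7] uses only that the entries of $\hat A$ are independent and bounded, with means $p$ and $q$. Our improvement also uses that the variances agree from one cluster to another. We show that without this assumption the order $\sqrt n$ cannot be improved. For a real matrix, Step 4 sums entries in place of counting neighbors.

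The example removes the noise from the largest cluster. Zhong [21, Theorem 2.3] uses the same idea for a single coordinate, and the bias caused by unequal variances is studied in general in [14].

**Theorem 5.** *Fix $\eta\in(0,1)$, and take a partition as in Theorem 2 with $c$ large. Replace every entry of $\hat A$ in a row or column of $C_1$ by its expectation. If*
$$\Delta\le(1-\eta)\frac{q(1-q)}{(p-q)^2}\,k,$$
*then a.s. every $W_v$ in the first iteration is empty. In particular, for $s=\Theta(\sqrt n)$ the algorithm fails at a separation of order $\sqrt n$.*

*Proof.* Now $\hat B$ is the direct sum of two matrices. The first has rank one, with eigenvalue $(p-q)(s+\Delta)$. The second is the matrix $B'+E'$ of a planted partition with $k-1$ clusters of size $s$.

Put $\theta:=(p-q)s$, $h:=2\sigma\sqrt k=o(\theta)$, and $B'':=B'+hx_2x_2^\top$. Then $\Gamma(B'')\le\frac14+O(c^{-2})\le\frac12$. The matrix $B''$ has $(k-1)(s-1)$ zero eigenvalues, so Lemma 4 gives
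$$\Lambda(B')\ge\Lambda(B'')-h\ge\theta+\frac{\sigma^2(k-1)(s-1)}{\theta+h}-O(1)=\theta+(1-o(1))\frac{\sigma^2k}{p-q}.$$
By (7), a.s. $\lambda_1(B'+E')>(p-q)(s+\Delta)$. So $\hat x$ is a top eigenvector of $B'+E'$, padded with zeros.

Apply Lemma 9 to $B'+E'$, with $d=\sigma\sqrt k$ and with $1/2$ in place of $\eta$. Condition (16) holds because $(k-2)/k\ge3/4$ for large $k$. Hence a.s. $y_i^2\le3/8$ for all $i$. Lemma 8 with $\beta=0.01$ then gives $s\,|\hat x_u\hat x_v|\le0.41$ for all $u$ and $v$. On the other hand, a.s. $\hat s\le s+14\sqrt n/(p-q)$, so $s/(2\hat s)\ge0.49$ for large $c$. No entry of $\hat P$ reaches the threshold. ∎

## References

1. R. Allez, J. Bun, and J.-P. Bouchaud. The eigenvectors of Gaussian matrices with an external source. arXiv:1412.7108.
2. J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
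3. A. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.
4. F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
5. S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.
6. M. Capitaine. Additive/multiplicative free subordination property and limiting eigenvectors of spiked additive deformations of Wigner matrices and spiked sample covariance matrices. *J. Theoret. Probab.* 26, 2013.
7. S. Cole. Recovering nonuniform planted partitions via iterated projection. arXiv:1708.06783.
8. S. Cole, S. Friedland, and L. Reyzin. A simple spectral algorithm for recovering planted partitions. *Special Matrices* 5, 2017.
9. L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 1997.
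10. U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.* 162, 2005.
11. J. Huang. Mesoscopic perturbations of large random matrices. *Random Matrices Theory Appl.* 7, 2018.
12. A. Khorunzhy, B. Khoruzhenko, and L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37, 1996.
13. J. O. Lee and K. Schnelli. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probab. Theory Related Fields* 164, 2016.
14. F. Liu, K. Wang, and W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
15. C. S. Mukherjee, P. Peng, and J. Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. arXiv:2202.08522.
16. S. O'Rourke, V. Vu, and K. Wang. Random perturbation of low rank matrices: improving classical bounds. *Linear Algebra Appl.* 540, 2018.
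17. Y. Shmalo. Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces. arXiv:2608.19594.
18. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
19. P. Tran and V. Vu. New matrix perturbation bounds with relative norm: perturbation of eigenspaces. arXiv:2409.20207.
20. K. Wang. Analysis of singular subspaces under random perturbations. arXiv:2403.09170.
21. Y. Zhong. Eigenvector under random perturbation: a nonasymptotic Rayleigh–Schrödinger theory. arXiv:1702.00139.
22. M. Zurek and Y. Chen. Gap-free clustering: sensitivity and robustness of SDP. arXiv:2308.15642.

## A Proof of Lemma 1

Assume $\operatorname{Im}z\ge8$, so that $\|G\|\le1/8$. Index the independent entries $E_e$ by the sets $e=\{u,v\}$ with $u\le v$. Write $N[e]$ for the principal submatrix of $N$ on $e$. Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ if $u<v$, and $S=(1)$ if $u=v$. Define
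$$c_{e,j}(N):=\operatorname{Tr}\big(S\,(G[e]S)^j\,N[e]\big).$$

Let $G_t$ be the resolvent after $E_e$ is increased by $t$, where $|t|\le2$. By the resolvent identity, the rows of $G_t$ indexed by $e$ equal $(I-tG[e]S)^{-1}$ times the same rows of $G$. Therefore
$$\operatorname{Tr}\big((G_t-G)A\big)=\sum_{j\ge0}t^{j+1}c_{e,j}(GAG),\qquad\operatorname{Tr}\big(S\,(G_tA)[e]\big)=\sum_{j\ge0}t^jc_{e,j}(GA).\tag{18}$$

We claim that
$$\Big(\sum_e|c_{e,j}(N)|^2\Big)^{1/2}\lesssim4^{-j}X\|N\|_F\quad(j\ge0),\qquad\sum_e|c_{e,j}(N)|\lesssim4^{-j}X^3\|N\|_F\quad(j\ge2).\tag{19}$$
For $u=v$ we have $c_{e,j}(N)=G_{uu}^jN_{uu}$, and these terms satisfy both bounds.

For $u<v$, $c_{e,j}(N)$ is a sum of $2^{j+1}$ monomials. Each is a product of $j$ entries of $G[e]$ and one entry of $N[e]$, in which the indices $u$ and $v$ occur $j+1$ times each. So a monomial has as many $uu$ factors as $vv$ factors. Split it into *units*, each of which is either one off-diagonal factor or a $uu$ factor paired with a $vv$ factor. As an array indexed by $(u,v)$, the unit containing the entry of $N$ has $\ell_2$ norm at most $X\|N\|_F$. Every other unit has $\ell_2$ norm at most $X^2$.

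For the first bound in (19), keep the unit containing $N$. The product of the remaining factors is at most $8^{1-j}$ in absolute value. For the second bound, note that there are at least two units when $j\ge2$. Apply Cauchy–Schwarz to the unit containing $N$ and one other unit, and bound the remaining product by $8^{3-j}$. This proves (19).

**(a)** We use the moment form of the Efron–Stein inequality [5]. Let $f$ be a function of independent variables, and let $f^{(e)}$ be obtained by resampling variable $e$. Then, for $\nu\ge2$,
$$\|f-\mathbb Ef\|_{L^\nu}\lesssim\sqrt\nu\,\Big\|\Big(\sum_e\mathbb E'|f-f^{(e)}|^2\Big)^{1/2}\Big\|_{L^\nu},$$
where $\mathbb E'$ averages over the resampled variables. For $f=\operatorname{Tr}(GA)$, (18) and (19) bound the inner square root by $O(X\|GAG\|_F)$.

**(b)** We have $\|G\|_F^2=-\operatorname{Im}\operatorname{Tr}G/\operatorname{Im}z$ and $\|G^2\|_F\le X$. Part (a) with $A=I$ gives
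$$\|X^2\|_{L^2}\le2+2\,\mathbb E\|G\|_F^2+O\big(\|X^2\|_{L^2}/\operatorname{Im}z\big).$$
If $L$ is large, the last term can be absorbed into the left side.

**(c)** Put $N:=GA$ and $f_e:=\operatorname{Tr}(S\,N[e])$, so that $\operatorname{Tr}(EN)=\sum_eE_ef_e$. Regard $f_e$ as a function of $E_e$. The zero-bias identity [9] states that
$$\mathbb E[E_ef_e(E_e)]=\operatorname{Var}(E_e)\,\mathbb Ef_e'(E_e^*)$$
for a suitable random variable $E_e^*\in[-1,1]$ independent of $E$. Differentiate the second series in (18), evaluate it at $t=E_e^*-E_e$, and use (19) for the terms $j\ge2$. This gives
$$\mathbb E\operatorname{Tr}(EN)=\sum_e\operatorname{Var}(E_e)\,\mathbb E\,c_{e,1}(N)+O\big(\mathbb E[X^3\|N\|_F]\big).$$
For $u<v$,
$$c_{e,1}(N)=G_{vv}N_{uu}+G_{uu}N_{vv}+G_{uv}(N_{uv}+N_{vu}).$$
The off-diagonal products, and all products $G_{uu}N_{uu}$, have total absolute value $O(X\|N\|_F)$. Hence
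$$\mathbb E\operatorname{Tr}(EN)=\sigma^2\,\mathbb E[\operatorname{Tr}G\operatorname{Tr}N]+b\sum_i\mathbb E[T_i\operatorname{Tr}(\Pi_iN)]+O\big(\mathbb E[X^3\|N\|_F]\big).$$
By Cauchy–Schwarz, the error is $O(\|X^2\|_{L^2}R(A))$. By part (a) with $\nu=2$, replacing $\mathbb E[\operatorname{Tr}G\operatorname{Tr}N]$ by $\mathbb E\operatorname{Tr}G\cdot\mathbb E\operatorname{Tr}N$ costs no more than this. Substituting into the identity
$$\operatorname{Tr}\big((z-B)GA\big)=\operatorname{Tr}A+\operatorname{Tr}(EN)$$
proves (c). ∎
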